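\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}(L,B)}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Deep Sigmoid Convolutional Networks Need\\ Doubly Exponentially Many Volterra Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional network with sigmoid activations can be expanded as a Volterra convolution, and the leading kernels have been proposed as a proxy for the network. We determine how much these kernels can tell. Consider networks with $L$ hidden $\tanh$ layers, filters of $\ell_1$ norm at most $B$ and any number of channels, on inputs of amplitude at most $r$. The smallest worst-case error with which any method can predict the output from the kernels of order at most $N$ is asymptotic to $\gamma_L\tanh^{N+1}\!\big(\pi r/(4a_L)\big)$, where $a_L$ and $\gamma_L$ are given by an explicit recursion. For fixed $B>1$ this formula holds up to constant factors for all $N$ and $L$. The order needed for a given accuracy is bounded in depth when $B<1$, grows like $\exp(\pi r\sqrt{L/6})$ at high accuracy when $B=1$, and is doubly exponential in depth when $B>1$. A reweighted Volterra convolution attains the upper bounds. The lower bounds come from networks whose leading kernels all vanish.
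\end{abstract}

\section{Introduction}

A deep convolutional network is hard to study layer by layer, so it is attractive to replace it by an object that does not refer to the architecture. \citet{Li2021} proposed the Volterra convolution
\begin{equation}\label{eq:volterra}
f(\x)\approx\sum_{n=0}^{N}\HH_n*\x^n
\end{equation}
for this purpose. They expand each activation in a Taylor series and combine the layers, which produces the \emph{proxy kernels} $\HH_n$. A similar calculation for fully connected networks is due to \citet{Wray1994}. The proxy kernels are meant to retain properties of the network such as its robustness. \citet{Li2021} check the approximation on small sigmoid networks, and leave open how to choose the order for a prescribed accuracy.

Several earlier results bear on this question. The approximation theorem of \citet{Boyd1985} gives no bound on the order, and its kernels need not be those of the Taylor expansion. Convergence bounds for Volterra series \citep{Boyd1984,Helie2011} concern sufficiently small inputs. For deep networks with analytic activations, \citet{Wang2026} show that matching derivatives at the origin controls the error geometrically, provided that the inputs lie within the radius of holomorphy. This radius can be exponentially small in the depth.

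Beyond that radius, the question is one of analytic continuation. Optimal recovery of bounded analytic functions is classical \citep{Osipenko1972,Micchelli1977}. \citet{Costin2022} prove that conformal re-expansion is optimal for Taylor data, and \citet{Trefethen2020} quantifies the exponential cost of continuation along a strip. We borrow the conformal map and the Blaschke products from this theory. Its lower bounds do not answer our question, because its extremal functions need not be networks with the prescribed depth and norms. Its sharp upper bounds for bounded functions do not apply either, because networks can have poles on the boundary of the relevant strip. Poles of deep $\tanh$ networks were used for a different purpose, identifiability, by \citet{Fefferman1994}.

In this paper we solve the recovery problem for the networks themselves. Our contributions are the following.
\begin{itemize}
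\item We find the minimax error of predicting the output from $\HH_0,\dots,\HH_N$, including its asymptotic constant (Theorem~\ref{thm:main}). Multiplying each term of Equation~\ref{eq:volterra} by a suitable scalar is asymptotically as good as any other use of the kernels.
\item For every filter norm $B>1$, we determine the necessary order within a constant factor. It is doubly exponential in depth (Corollary~\ref{cor:depth}). With five hidden layers, $B=2$ and inputs in $[-1,1]$, a worst-case error of $0.1$ already requires more than $10^{16}$ kernels.
\item We construct networks that share doubly exponentially many kernels with the zero network and have the largest possible sensitivity, up to a constant. We also prove lower bounds for narrow networks and for black-box inference.
\end{itemize}

Section~\ref{sec:setup} introduces the networks and their strip of analyticity. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:limits} gives two examples and an application to black-box inference. One Fourier estimate is placed in Appendix~\ref{app:fourier}.

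\textbf{Notations:} Signals and filters are written in bold face. We write $S=\{z:|\im z|\le\pi/2\}$, and $s^+=s+i\pi/2$ for real $s$. The total variation of a measure is $\|\mu\|$, and $(F*\mu)(t)=\int F(t-s)\,d\mu(s)$. The Fourier transform is $\widehat F(\xi)=\int F(s)e^{-i\xi s}ds$. The symbol $\asymp$ means equality up to constant factors.

\section{Networks and Their Proxy Kernels}\label{sec:setup}

\subsection{Networks With Bounded Filters}

A signal has finitely many channels and is indexed by an integer lattice of any dimension. For a finitely supported filter $\mathbf h$ with stride $s$, let
\[
(\mathbf h*\x)(c,t)=\sum_{u,\tau}h(c,u,\tau)\,x(u,st-\tau),
\qquad
\|\mathbf h\|=\max_c\sum_{u,\tau}|h(c,u,\tau)|.
\]

\begin{definition}
The class $\Net$ consists of the networks
\[
\mathbf y_0=\x,\qquad
\mathbf y_l=\tanh(\mathbf h_l*\mathbf y_{l-1}+\beta_l)\quad(1\le l\le L),\qquad
f(\x)=\mathbf g*\mathbf y_L+\beta_{L+1}
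\]
with one output channel, $\|\mathbf h_l\|\le B$ and $\|\mathbf g\|\le1$. The channel biases $\beta_l$, the numbers of channels, the filter sizes and the strides are arbitrary.
\end{definition}

All output positions compute the same function of a shifted input. We therefore let $f(\x)$ denote the output at position zero.

\begin{definition}
The \emph{proxy kernels} of $f$ are the symmetric kernels defined by
\[
\HH_n*\x^n=\frac1{n!}\frac{d^n}{dz^n}f(z\x)\Big|_{z=0}.
\]
The \emph{recovery error} at amplitude $r>0$ is
\[
R_N=\inf_\Phi\ \sup_{f\in\Net}\ \sup_{\|\x\|_\infty\le r}\big|f(\x)-\Phi(\HH_0,\dots,\HH_N;\x)\big|,
\]
where $\Phi$ ranges over all functions.
\end{definition}

These are the kernels that the direct calculation of \citet{Li2021} produces when each activation is expanded about the value of its argument at $\x=0$.

\begin{remark}
The logistic sigmoid equals $(1+\tanh(t/2))/2$. Logistic networks with parameters $(B,r)$ are thus $\tanh$ networks with parameters $(B/4,2r)$ and halved output. All our results transfer, and the critical norm becomes $4$.
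\end{remark}

\subsection{Strip of Analyticity}

The answer is expressed through the numbers
\begin{equation}\label{eq:constants}
a_1=\frac{\pi}{2B},\qquad a_{l+1}=\frac{\arctan a_l}{B},\qquad
\gamma=\gamma_L=\prod_{l=1}^{L-1}\frac{a_l}{(1+a_l^2)\arctan a_l}\in(0,1].
\end{equation}
We also put
\[
D=\frac{\pi r}{2a_L},\qquad \rho=\tanh\frac D2,\qquad q=\rho^{N+1}.
\]

We study a network along the complex line $z\mapsto z\x/D$, where $\|\x\|_\infty\le r$. The proxy kernels give Taylor coefficients at $z=0$, and the desired output is the value at $z=D$. For $|\eta|<\pi/2$,
\[
\im\tanh(\xi+i\eta)=\frac{\sin\eta\cos\eta}{\sinh^2\xi+\cos^2\eta},\qquad
\re\sech(\xi+i\eta)=\frac{\cosh\xi\cos\eta}{\sinh^2\xi+\cos^2\eta}.
\]
Hence $\im\tanh(\xi+i\eta)$ has the sign of $\eta$, and
\begin{equation}\label{eq:tanh}
|\im\tanh(\xi+i\eta)|\le\min\big(\tan|\eta|\,\sech^2\xi,\ \re\sech(\xi+i\eta)\big).
\end{equation}

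Let $b_1(y)=Bry/D$ and $b_{l+1}(y)=B\tan b_l(y)$. Then $b_l(\pi/2)=Ba_{L-l+1}$, which equals $\arctan a_{L-l}$ for $l<L$ and equals $\pi/2$ for $l=L$. Fix $y_*>\pi/2$ so close to $\pi/2$ that $b_l<\pi/2$ on $[0,y_*]$ for all $l<L$. Logarithmic differentiation gives
\begin{equation}\label{eq:derivative}
b_L'(\pi/2)=\prod_{l<L}\frac{2b_l(\pi/2)}{\sin 2b_l(\pi/2)}=\frac1\gamma .
\end{equation}

Let $\mathcal U$ be the set of all functions $U(z)$ that occur as the argument of an activation in layer $L$ on the input $z\x/D$, for some $f\in\Net$ and $\|\x\|_\infty\le r$.

\begin{lemma}\label{lem:strip}
\textup{(a)} Every $U\in\mathcal U$ is holomorphic for $|\im z|<y_*$ and real on $\R$, and
\[
|\im U(s+iy)|\le b_L(y\|\x\|_\infty/r)\le b_L(y)\qquad(0\le y<y_*).
\]
\textup{(b)} Let $U$ be a locally uniform limit of members of $\mathcal U$ on $|\im z|<y_*$. Then $\tanh U$ has at most one pole on the line $\im z=\pi/2$. Such a pole is simple, and its residue has modulus at most $\gamma$.
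\end{lemma}

\begin{proof}
Part (a) follows by induction on the layers from Equation~\ref{eq:tanh}, because the filters and biases are real.

For (b), a pole at $s^+$ requires $U(s^+)=\pm i\pi/2$. The nonnegative function $y\mapsto b_L(y)\mp\im U(s+iy)$ then vanishes at the interior point $\pi/2$, and so does its derivative. By Equation~\ref{eq:derivative}, $|\re U'(s^+)|=1/\gamma$. The pole is therefore simple, with residue $1/U'(s^+)$ of modulus at most $\gamma$.

If $L=1$, then $U$ is real affine with nonzero slope, so $\re U(s^+)$ vanishes only once. Let $L\ge2$, fix $s\ne t$, and abbreviate $b_l=b_l(\pi/2)$ and $\Delta(F)=|\im F(s^+)|+|\im F(t^+)|$. A first-layer neuron has the form $V=\tanh(\alpha z+\beta)$ with $|\alpha|\le\alpha_0=Br/D$. If $|\alpha|\le\alpha_0/2$, then $\Delta(V)\le2\tan(b_1/2)$. Otherwise one of $|\alpha s+\beta|$ and $|\alpha t+\beta|$ is at least $\alpha_0|s-t|/4$. In both cases Equation~\ref{eq:tanh} gives $\Delta(V)\le2\tan b_1-\delta$, with $\delta>0$ independent of the neuron.

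The next convolution turns this deficit into $B\delta$. A later activation cannot reduce the deficit, since $\tan b_l-\tan u\ge b_l-u$ for $0\le u\le b_l<\pi/2$. By induction, $\Delta(U)\le\pi-B^{L-1}\delta$ on $\mathcal U$, and hence for limits too. Poles at both $s^+$ and $t^+$ would give $\Delta(U)=\pi$.
\end{proof}

Two functions will be used throughout:
\[
w(z)=\tanh(z/2),\qquad J(z)=w(z)^{N+1}\,w(z-D).
\]
Both have modulus less than one inside $S$ and modulus one on its boundary. The shift $z\mapsto z+i\pi$ replaces each by its reciprocal. Since $w(s^+)=\tanh s+i\sech s$, the argument of $w(s^+)$ decreases from $\pi$ to $0$ with speed $\sech s$.

\section{Recovering a Network From Its Proxy Kernels}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1/2]$ such that, for all $B,r>0$, $L\ge1$ and $N\ge0$,
\[
c\,\gamma_L^{5/2}\rho^{N+1}\le R_N\le4\rho^{N+1},
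\qquad\text{and}\qquad
\lim_{N\to\infty}\frac{R_N}{\rho^{N+1}}=\gamma_L .
\]
If $B\ge2$, then also $R_N\ge\rho^{N+1}/4$.

The upper bounds are achieved by predictors $\sum_{n=0}^N\lambda_n\HH_n*\x^n$, with scalars $\lambda_n$ depending only on $N,L,B,r$. The lower bounds are witnessed by networks with $N+1$ channels, filters of size one, and $\HH_0=\dots=\HH_N=0$.
\end{theorem}

The proof has two parts. Subsection~\ref{sec:upper} constructs the scalars $\lambda_n$, and Subsection~\ref{sec:lower} constructs the networks.

\subsection{Reweighted Volterra Convolution}\label{sec:upper}

By continuity it suffices to treat inputs with $\|\x\|_\infty<r$. In this subsection a \emph{neuron} is a function $V=\tanh U$, where $U\in\mathcal U$ comes from such an input. By Lemma~\ref{lem:strip}(a), $V$ and $\sech U$ are bounded and holomorphic on a strip slightly wider than $S$. Equation~\ref{eq:tanh} and the Poisson formula for $S$ give, for every real $t$,
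\begin{equation}\label{eq:mass}
\frac1\pi\int\sech(s-t)\,|\im V(s^+)|\,ds
\le\frac1\pi\int\sech(s-t)\,\re\sech U(s^+)\,ds=\sech U(t)\le1 .
\end{equation}
This bound holds however close the poles of $V$ come to $S$.

Call a meromorphic function $X$ \emph{admissible} if it has the following properties:
\begin{itemize}
\item it is real on $\R$, has period $i\pi$, and is $O(e^{-|\re z|})$ as $|\re z|\to\infty$;
\item its only poles in $S$ are a simple pole at $D$ with residue $-1$ and a pole of order at most $N+1$ at $0$.
\end{itemize}

\begin{lemma}\label{lem:rule}
Let $X$ be admissible, and let $\lambda_nD^n$ be the coefficient of $z^{-n-1}$ in its Laurent series at $0$. For all $f\in\Net$ and $\|\x\|_\infty\le r$,
\[
\Big|f(\x)-\sum_{n=0}^N\lambda_n\HH_n*\x^n\Big|
\le\sup_{\text{neurons }V}\Big|\frac1\pi\int X(s^+)\im V(s^+)\,ds\Big| .
\]
\end{lemma}

\begin{proof}
Let $F(z)=f(z\x/D)$ and integrate $FX$ around $S$. On the two boundary lines, $X$ takes equal values and $F$ takes conjugate values. The residue theorem gives
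\[
F(D)-\sum_{n=0}^N\lambda_nD^n\frac{F^{(n)}(0)}{n!}=\frac1\pi\int X(s^+)\im F(s^+)\,ds .
\]
The left side is the prediction error. Finally, $F$ is a real constant plus a real combination of neurons whose coefficients have absolute sum at most one.
\end{proof}

\begin{lemma}\label{lem:upper}
There are scalars $\lambda_n$ with worst-case error at most $4q$.
\end{lemma}

\begin{proof}
The function
\[
X(z)=-\frac{q}{1-q^2}\cdot\frac{w(z)^{-N-1}-w(z)^{N+1}}{\sinh(z-D)}
\]
is admissible, and $|X(s^+)|\le\frac{2q}{1-q^2}\sech(s-D)$. By Equation~\ref{eq:mass}, the error is at most $2q/(1-q^2)$. This suffices if $q\le1/2$. Otherwise the predictor $\HH_0$ has error at most $2\le4q$.
\end{proof}

For large $N$, oscillation removes everything except the contribution of one boundary pole.

\begin{lemma}\label{lem:upper-sharp}
For fixed $L,B,r$, there are scalars $\lambda_n$ with worst-case error at most $(\gamma+o(1))q$ as $N\to\infty$.
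\end{lemma}

\begin{proof}
Fix $\eta>0$. There is a real polynomial $P$ with $P(\pm1)=0$, $P(\rho)=1$ and $|P|\le1+\eta$ on the unit circle. To obtain one, start from $((1-\zeta^2)/(1-\rho^2))^\alpha$ with a small $\alpha>0$. Its Taylor series in $\zeta$ converges uniformly on the closed disk. Take a long partial sum, subtract its common value at $\pm1$, and normalize.

For $N+1\ge\deg P$, the function
\[
X_N=-\frac q2\Big(\frac{P(w)}{J}+P(1/w)\,J\Big)
\]
is admissible, and it equals $-q\re(P(w)/J)$ on the boundary of $S$. Since $\eta$ is arbitrary, Lemma~\ref{lem:rule} reduces the claim to
\begin{equation}\label{eq:goal}
\limsup_{j\to\infty}\Big|\frac1\pi\int\re\frac{P(w(s^+))}{w(s^+)^{N_j+1}\,w(s^+-D)}\ \im V_j(s^+)\,ds\Big|\le(1+\eta)\gamma
\end{equation}
for arbitrary $N_j\to\infty$ and neurons $V_j=\tanh U_j$. We may pass to subsequences.

Since $P(w(s^+))=O(e^{-|s|})$, Equation~\ref{eq:mass} shows that the range $|s|>T$ contributes $O(e^{-T})$, uniformly in $j$. The imaginary parts of the $U_j$ are locally uniformly bounded on $|\im z|<y_*$. We may therefore assume that $U_j-U_j(0)$ converges locally uniformly there. If $|U_j(0)|\to\infty$, then $\im V_j(s^+)\to0$ uniformly on $[-T,T]$, and Equation~\ref{eq:goal} follows. So assume that $U_j\to U$.

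By Lemma~\ref{lem:strip}(b), $\tanh U$ has at most one pole $s_0^+$ on the upper line. Let $I=(s_0-\delta,s_0+\delta)$, or $I=\emptyset$ if there is no pole. On $[-T,T]\setminus I$ the functions $\im V_j(s^+)$ converge uniformly. This range contributes $o(1)$ by the Riemann--Lebesgue lemma in the variable $\arg w(s^+)$.

For small $\delta$ and large $j$, the function $\im U_j(s^+)$ has constant sign on $I$, and so does $\im V_j(s^+)$. Let $\Gamma$ be the lower semicircle with center $s_0^+$ and radius $\delta$. It contains no pole of $\tanh U$, even at its endpoints. Cauchy's theorem gives
\[
\int_I|\im V_j(s^+)|\,ds\le\Big|\int_\Gamma V_j\,dz\Big|\longrightarrow\Big|\int_\Gamma\tanh U\,dz\Big|\le\pi\gamma+O(\delta).
\]
Letting $\delta\to0$ and $T\to\infty$ proves Equation~\ref{eq:goal}.
\end{proof}

\subsection{Networks With Vanishing Kernels}\label{sec:lower}

If $f\in\Net$ has $\HH_0=\dots=\HH_N=0$, then so does $-f$. No predictor can tell the two apart, and hence
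\begin{equation}\label{eq:fool}
R_N\ge|f(\x)|\qquad(\|\x\|_\infty\le r).
\end{equation}
We first build such an $f$ from one layer of very steep neurons. We then show that $L$ layers of norm $B$ can reproduce a steep neuron exactly, with a controlled loss of amplitude.

\subsubsection{Conv-Act-Conv Structure}

The following construction is in the spirit of the Chebyshev--Markov rational functions \citep{Achieser1956}.

\begin{lemma}\label{lem:shallow}
The function
\[
F_N(z)=\frac{2J(z)}{(1-J(z)^2)\sinh(z-D)}
\]
has a zero of order $N+1$ at $0$, and $F_N(D)=q$. It equals a constant plus $\tanh*\mu_N$, where $\mu_N$ is a real measure with $N+1$ atoms and $\|\mu_N\|\le1$. For fixed $D$ and every $\varphi\in L^1(\R)$, we have $\|\varphi*\mu_N\|_1\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
The first sentence is immediate. The argument of $J(s^+)$ decreases from $(N+2)\pi$ to $0$ with speed
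\[
\omega(s)=(N+1)\sech s+\sech(s-D).
\]
Thus $J(s^+)=\pm1$ at exactly $N+1$ points $s_1<\dots<s_{N+1}$, with alternating signs. Modulo $i\pi$, the $s_j^+$ are the only poles of $F_N$. They are simple, and $J'(s^+)=-i\omega(s)J(s^+)$ gives the residues
\begin{equation}\label{eq:weights}
g_j=-\frac{J(s_j^+)}{\omega(s_j)\cosh(s_j-D)}=-\frac{J(s_j^+)}{1+(N+1)(\cosh D-\sinh D\tanh s_j)} .
\end{equation}
The function $F_N$ has period $i\pi$ and finite limits as $\re z\to\pm\infty$. So $F_N(z)-\sum_jg_j\tanh(z-s_j)$ is entire and bounded, hence constant. Put $\mu_N=\sum_jg_j\delta_{s_j}$.

The same argument gives
\[
\frac{1+J(z)^2}{(1-J(z)^2)\sinh(z-D)}=\text{const}+\coth(z-D)-\sum_j|g_j|\tanh(z-s_j).
\]
For real $z$ the left side has the sign of $z-D$. Subtracting its limit at $-\infty$ from its limit at $+\infty$ yields $2-2\sum_j|g_j|\ge0$.

By Equation~\ref{eq:weights}, the $g_j$ alternate in sign, and their moduli are increasing and at most $e^D/(N+1)$. The distribution function of $\mu_N$ is therefore bounded by $e^D/(N+1)$. The integrals of $\omega$ to the left of $s_1$ and to the right of $s_{N+1}$ both equal $\pi$, while $\omega(s)\le2(N+1+e^D)e^{-|s|}$. Hence $|s_j|=O(\log N)$. For smooth, compactly supported $\varphi$, integration by parts now gives $\|\varphi*\mu_N\|_1=O(N^{-1}\log N)$. Such functions are dense in $L^1$ and $\|\mu_N\|\le1$, which proves the last claim.
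\end{proof}

\subsubsection{Parallel Chain Structure}

Let $\psi$ be the $L$-fold iterate of $t\mapsto\tanh(Bt)$, which we call the \emph{chain}, and let $\Psi(z)=\psi(rz/D)$. The function $\Psi$ is odd, increasing and bounded by one on $\R$. Its last activation has an argument $U\in\mathcal U$ with $U(iy)=ib_L(y)$. By Lemma~\ref{lem:strip} and Equation~\ref{eq:derivative}, its only poles in $S$ are $\pm i\pi/2$, both with residue $\gamma$.

\begin{lemma}\label{lem:herglotz}
There is a positive measure $\nu$ on $[\pi/2,\infty)$, with $\nu(\{\pi/2\})=\gamma$ and $\int y^{-2}d\nu<\infty$, such that
\[
\Psi(t)=\int\frac{2t}{t^2+y^2}\,d\nu(y)\qquad(t\in\R).
\]
For $\xi>0$ let $m(\xi)=\int e^{-(y-\pi/2)\xi}\,d\nu(y)\ge\gamma$. Then
\begin{equation}\label{eq:fourier}
\widehat{\Psi'}(\xi)=2\pi|\xi|\,e^{-\pi|\xi|/2}\,m(|\xi|)>0\qquad(\xi\ne0).
\end{equation}
\end{lemma}

\begin{proof}
The function $\tanh$ maps the right half-plane holomorphically into itself, and hence so does $\Psi$. By the Herglotz representation \citep{Donoghue1974}, such a map that is real on the positive axis has the form $c_0z+\int_{[0,\infty)}2z(z^2+y^2)^{-1}d\nu(y)$, where $c_0\ge0$, $\nu\ge0$ and $\int(1+y^2)^{-1}d\nu<\infty$. Boundedness on $\R$ forces $c_0=0$. On the segment $i(-\pi/2,\pi/2)$, the function $\Psi$ is holomorphic and purely imaginary, so Stieltjes inversion gives $\nu([0,\pi/2))=0$. The atom at $\pi/2$ is the residue $\gamma$.

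The derivative of $2t/(t^2+y^2)$ is $\int|\xi|e^{-y|\xi|}e^{i\xi t}d\xi$. Fubini's theorem and Fourier inversion now give Equation~\ref{eq:fourier}.
\end{proof}

The positivity in Equation~\ref{eq:fourier} lets us undo the smoothing caused by the chain.

\begin{lemma}\label{lem:simulate}
There is a real $\varphi\in L^1(\R)$ such that $\tanh=\Psi*\kappa$ on $\R$, where $\kappa=\gamma^{-1}\delta_0+\varphi(s)\,ds$. If $\gamma>1/2$, then $\|\kappa\|\le1/(2\gamma-1)$.
\end{lemma}

\begin{proof}
Let $p=\Psi(+\infty)\in(0,1]$. The function $Y=\Psi-\gamma\tanh$ is holomorphic near $S$. It tends exponentially fast to $\pm(p-\gamma)$ as $\re z\to\pm\infty$, uniformly in $S$. For real $t$, integrate $Y(z)\coth(t-z)$ around long rectangles exhausting $S$. The vertical sides cancel in the limit, and we obtain
\[
Y(t)=\int\tanh(t-s)\,h(s)\,ds,\qquad h(s)=\frac1\pi\im Y(s^+)\in L^1(\R).
\]
For $s\ne0$ the value $\tanh s^+$ is real, and every activation of the chain at $s^+$ has an argument with imaginary part in $[0,\pi/2]$. Hence $h\ge0$. Letting $t\to\infty$ gives $\int h=p-\gamma$.

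Thus $\Psi=\tanh*\theta$ with $\theta=\gamma\delta_0+h(s)\,ds$. We have $\widehat\theta(0)=p>0$. For $\xi\ne0$, the identity $\widehat{\Psi'}=\widehat{\sech^2}\cdot\widehat\theta$ and Equation~\ref{eq:fourier} show that $\widehat\theta(\xi)\ne0$. Wiener's lemma \citep{Gelfand1964} states that if $\gamma\ne0$, $h\in L^1$ and $\gamma+\widehat h$ has no real zero, then $\gamma\delta_0+h$ has a convolution inverse $\gamma^{-1}\delta_0+\varphi$ with $\varphi\in L^1$. This inverse is $\kappa$, and it is real by uniqueness. If $\gamma>1/2$, the Neumann series gives $\|\kappa\|\le1/(\gamma-\|h\|_1)\le1/(2\gamma-1)$.
\end{proof}

Wiener's lemma gives no norm bound when $\gamma\le1/2$. The next lemma covers that case and allows arbitrary zeros.

\begin{lemma}\label{lem:zeros}
For any real $z_0,\dots,z_N$, the function
\[
F(z)=e^{-(z-D)^2}\prod_{j=0}^Nw(z-z_j)
\]
equals a constant plus $\Psi*\mu$ on $\R$, where $\mu$ is real and $\|\mu\|\le c^{-1}\gamma^{-5/2}$. Here $c\in(0,1/2]$ is an absolute constant.
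\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:fourier}.
\end{proof}

\subsubsection{Finitely Many Channels}

A measure describes infinitely many parallel chains. We reduce their number by a standard moment-matching argument; a similar selection of neurons appears in \citet{Wang2026}.

\begin{lemma}\label{lem:finite}
Let $\mu\ne0$ be a finite real measure, and suppose that $F=\mathrm{const}+\Psi*\mu$ vanishes at real points $z_0,\dots,z_N$, counted with multiplicity. Then there is a function $\phi$ vanishing at the same points, with $\phi(D)=F(D)/\|\mu\|$, and with the following property. For every finitely supported $\vv$ with $\|\vv\|_1=1$, the map
\[
f(\x)=\phi\big(D\langle\vv,\x\rangle/r\big)
\]
is a network in $\Net$ with $N+1$ channels. Its first filters have the size of $\vv$, and all others have size one.
\end{lemma}

\begin{proof}
We may assume that $\|\mu\|=1$. The vanishing conditions and the value at $D$ are $N+2$ linear functionals. Subtract evaluation at $z_0$ from the other point evaluations, and then discard it. This leaves $N+1$ functionals that annihilate constants. Applied to $\Psi(\cdot-s)$, they define a continuous curve $\Lambda(s)\in\R^{N+1}$ that tends to zero as $s\to\pm\infty$.

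The vector $\int\Lambda\,d\mu$ lies in the convex hull of the compact set $\{0\}\cup\pm\Lambda(\R)$. By Carath\'eodory's theorem with one prescribed vertex, it is a convex combination of $0$ and at most $N+1$ other points of this set. So it equals $\sum_{j=1}^{N+1}g_j\Lambda(s_j)$ for some $s_j$ and $g_j$ with $\sum_j|g_j|\le1$. Let $\phi=\beta+\sum_jg_j\Psi(\cdot-s_j)$, with $\beta$ chosen to make $\phi(z_0)=0$. Then
\[
f(\x)=\beta+\sum_jg_j\,\psi\big(\langle\vv,\x\rangle-rs_j/D\big),
\]
which consists of $N+1$ parallel chains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Lemmas~\ref{lem:upper} and~\ref{lem:upper-sharp}. For the lower bounds, use Lemma~\ref{lem:finite} with $z_0=\dots=z_N=0$ and with $\vv$ a unit impulse. The resulting network has $\HH_0=\dots=\HH_N=0$. Equation~\ref{eq:fool} at $\x=r\vv$ gives $R_N\ge F(D)/\|\mu\|$.

The function of Lemma~\ref{lem:zeros} yields $R_N\ge c\gamma^{5/2}q$. By Lemmas~\ref{lem:shallow} and~\ref{lem:simulate}, we may also take $F=F_N$ and $\mu=\kappa*\mu_N$. Since
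\[
\|\kappa*\mu_N\|\le\gamma^{-1}+\|\varphi*\mu_N\|_1=\gamma^{-1}+o(1),
\]
we obtain $R_N\ge(\gamma-o(1))q$. The same choice gives $R_N\ge(2\gamma-1)q$ for every $N$.

Finally, let $B\ge2$ and $u_l=\arctan a_l$. Then $u_1\le\arctan(\pi/4)<2/3$ and $u_{l+1}\le u_l/2$. The $l$-th factor of $\gamma$ is $\sin(2u_l)/(2u_l)\ge1-2u_l^2/3$. Therefore $\gamma\ge(1-\frac8{27})(1-\frac8{81})>\frac58$, and $2\gamma-1>1/4$.
\end{proof}

\subsection{Dependence on Depth}

Let $N(\varepsilon)$ be the least $N$ with $R_N\le\varepsilon$, where $0<\varepsilon<1$.

\begin{corollary}\label{cor:depth}
We always have $N(\varepsilon)\le\frac12e^D\log(4/\varepsilon)$. If $D\ge1$ and $\varepsilon\le c^2\gamma_L^5$, then $N(\varepsilon)+1\ge\frac16e^D\log(1/\varepsilon)$. For fixed $B,r$ and large $L$, there are three regimes.
\begin{enumerate}
\item If $B<1$, then $N(\varepsilon)=O(\log(4/\varepsilon))$, uniformly in $L$.
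\item If $B=1$, there is $c'>0$ such that, for all $\varepsilon\le c'L^{-5}$,
\[
N(\varepsilon)\asymp\exp\big(\pi r\sqrt{L/6}\,\big)\log(1/\varepsilon).
\]
\item If $B>1$, then $A_B=\lim_LB^La_L$ and $c_B=\inf_Lc\gamma_L^{5/2}$ are positive. For all $\varepsilon\le c_B^2$,
\[
N(\varepsilon)\asymp\exp\Big(\frac{\pi r}{2A_B}B^L\Big)\log(1/\varepsilon).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\log(1/\rho)=2\operatorname{artanh}(e^{-D})$. Hence
\begin{equation}\label{eq:rate}
\log(1/\rho)\ge2e^{-D},\qquad\text{and}\qquad\log(1/\rho)\le3e^{-D}\ \text{ if }D\ge1 .
\end{equation}
The two general bounds now follow from Theorem~\ref{thm:main}.

If $B<1$, then $a_L$ decreases to the positive solution of $\arctan a=Ba$, so $D$ is bounded.

If $B=1$, then $a_l\to0$ and $a_{l+1}^{-2}=a_l^{-2}+\frac23+O(a_l^2)$. Thus $a_L^{-2}=2L/3+O(\log L)$ and $D=\pi r\sqrt{L/6}+o(1)$. The $l$-th factor of $\gamma_L$ is $1-\frac23a_l^2+O(a_l^4)=1-1/l+O(l^{-2}\log l)$, so $\gamma_L\asymp1/L$.

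If $B>1$, then $a_l\le\frac\pi2B^{-l}$. The ratios $Ba_{l+1}/a_l$ and the factors of $\gamma_L$ are positive and equal to $1-O(B^{-2l})$. Both infinite products converge to positive limits, and $D=\pi rB^L/(2A_B)+O(B^{-L})$.
\end{proof}

For instance, let $B=2$, $r=1$ and $L=5$. Equation~\ref{eq:constants} gives $a_5<0.04$, so $D>39.2$. The bound $R_N\ge q/4$ shows that $R_N\le0.1$ requires $N+1\ge\frac13e^D\log2.5>3\cdot10^{16}$.

\begin{remark}\label{rem:other}
The obstruction lies in the proxy kernels, since other Volterra convolutions do much better. Fix $B>1$ and $r$, and follow the layerwise argument of \citet{Livni2014}. On the bounded range of its argument, each activation is within $\delta$ of a $[-1,1]$-valued polynomial of degree $O(\log(1/\delta))$, uniformly in the bias. Substituting these polynomials changes the output by at most $\delta LB^L$. For fixed accuracy this gives a Volterra convolution of order $\exp(O(L\log L))$. Any method based on the proxy kernels needs order $\exp(\Theta(B^L))$.
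\end{remark}

\section{Limits of Inference From Proxy Kernels}\label{sec:limits}

\subsection{Two Examples}

The first example concerns robustness. Every member of $\Net$ is $B^L$-Lipschitz for the maximum norm. A network can reach this bound, up to a constant, while its leading kernels show no sensitivity at all.

\begin{corollary}\label{cor:sensitive}
Fix $B>1$ and $r>0$. For large $L$ there is $f\in\Net$ with the following properties.
\begin{enumerate}
\item $\HH_n=0$ for every $n<\lfloor e^D\rfloor$, where $D\asymp B^L$.
\item $|f(\x)|\le4\exp(-e^{D/2})$ whenever $\|\x\|_\infty\le r/2$.
\item Two inputs of amplitude at most $r$, at distance $O(B^{-L})$, have outputs that differ by at least $e^{-3}c_B/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the network of Theorem~\ref{thm:main} with $N+1=\lfloor e^D\rfloor$. By Equation~\ref{eq:rate}, $f(\x_*)\ge e^{-3}c_B$ at an input $\x_*$ of amplitude $r$. For $0\le T<D$, apply the upper bound of the theorem at amplitude $r(1-T/D)$. The predictor is zero, so
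\[
|f(\x)|\le4\exp\big(-2(N+1)e^{T-D}\big)\le4\exp(-e^T)\qquad\text{if }\|\x\|_\infty\le r(1-T/D).
\]
The choice $T=D/2$ gives the second property. For the third, choose a constant $T$ with $4\exp(-e^T)\le e^{-3}c_B/2$, and compare $\x_*$ with $(1-T/D)\x_*$.
\end{proof}

\citet{Li2021} bound the effect of a perturbation on a truncated series by the norms of its kernels. For this network, that bound is zero at every truncation order below $\lfloor e^D\rfloor$.

The network above is very wide. The second example shows what remains true when the number of channels is prescribed.

\begin{corollary}\label{cor:narrow}
Let $B>1$, $r_0=c_B/2$, $W\ge2$, and $k=\lceil\log_B(r_0^{-1}\log4W)\rceil$. For every $L\ge k$ there is $f\in\Net$ with $W$ channels such that $\HH_n=0$ for all $n<W^{\lfloor L/k\rfloor}$, and $f(\x)=r_0$ at an input of amplitude $r_0$.
\end{corollary}

\begin{proof}
At any depth $k'\ge k$ and amplitude $r_0$, we have $D\ge r_0B^{k'}\ge\log4W$. Hence $\rho^W\ge1-2We^{-D}\ge1/2$. Theorem~\ref{thm:main} with $N=W-1$ gives a network of one scalar input, with $W$ channels, that vanishes to order at least $W$ at zero and has value at least $r_0$ at $r_0$. Scale its output down so that this value equals $r_0$.

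Compose $\lfloor L/k\rfloor$ such networks whose depths sum to $L$. Each output layer merges with the following input layer into a filter of norm at most $B$. The orders of vanishing multiply, and $r_0$ remains a fixed point.
\end{proof}

Thus two channels already force order $\exp(\Omega(L))$, and $2^L$ channels force order $\exp(\Omega(L^2/\log L))$.

\subsection{An Application to Black-Box Inference}

When the weights are hidden, \citet{Li2021} fit a Volterra convolution, called the hacking network, to input-output pairs. One might also expand the network about many inputs. The same construction limits both methods.

A \emph{probe of order $n$} chooses an input of amplitude at most $r$ and receives the exact Taylor polynomial of $f$ of degree $n$ there. A probe of order zero is a training pair. An output signal with $T$ positions counts as $T$ probes.

\begin{proposition}\label{prop:probe}
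Suppose that a deterministic procedure makes $K\ge1$ adaptive probes of order $n$ and then returns a predictor of any form. There is $f\in\Net$, with a receptive field of size $d=\lceil8\log4K\rceil$, on which the predictor errs by at least
\[
c\,\gamma_L^{5/2}\,\tanh^{K(n+1)}(D/4)
\]
at some input of amplitude $r$.
\end{proposition}

\begin{proof}
Answer every probe with zero, and let $\x_1,\dots,\x_K$ be the chosen inputs. Let $\vv$ have $d$ consecutive entries that are independent and uniform on $\{\pm1/d\}$. By Hoeffding's inequality, $|\langle\vv,\x_i\rangle|>r/2$ has probability at most $2e^{-d/8}\le1/(2K)$. So we can fix $\vv$ such that all the points $D\langle\vv,\x_i\rangle/r$ are at most $D/2$.

Apply Lemmas~\ref{lem:zeros} and~\ref{lem:finite} to these points, each repeated $n+1$ times. The resulting network $f$ and its negative both answer every probe with zero. At $\x=r\sign\vv$, the value of $f$ is at least the stated bound.
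\end{proof}

For $B>1$, the worst-case error therefore stays above a positive constant as long as $K(n+1)\le e^{D/2}$, and a receptive field of size $O(B^L)$ suffices for this. \citet{Grohs2026} prove sampling lower bounds for $\tanh$ networks under finite precision. Proposition~\ref{prop:probe} allows exact values and exact derivatives, at the price of using $K(n+1)$ channels.

\section{Discussion}

We have determined how accurately the proxy kernels of a norm-bounded sigmoid network describe its output in the worst case. The plain Volterra series of the chain diverges beyond amplitude $a_L$. Reweighting its terms restores geometric convergence at every amplitude, and no other use of the same kernels improves the rate or the asymptotic constant. Once the filter norm exceeds the critical value, the necessary order is doubly exponential in depth.

These are worst-case statements, and they do not describe typical trained networks. The doubly exponential bound uses about as many channels as kernels. For a prescribed number of channels we have only the lower bound of Corollary~\ref{cor:narrow}, and the exact tradeoff remains open. Our proofs also use the special form of $\tanh$, so activations such as softplus would need a separate analysis.

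\appendix

\section{Proof of Lemma~\ref{lem:zeros}}\label{app:fourier}

We divide by $\widehat{\Psi'}$ and estimate the result in $L^1$. Below, $C$ denotes absolute constants.

\paragraph{Growth of $\nu$.}
Let $M(Y)=\nu([0,Y])$. Lemma~\ref{lem:herglotz} gives $M(Y)\le Y\Psi(Y)\le Y$, and therefore $\int_{(Y,\infty)}y^{-2}d\nu\le2/Y$. For $t\ge\pi/2$, the atom of $\nu$ gives $\Psi(t)\ge\Psi(\pi/2)\ge2\gamma/\pi$. Splitting the integral for $\Psi(t)$ at $Y$, we obtain
\[
\frac\gamma2\le\Psi(t)\le\frac{2M(Y)}t+\frac{4t}Y .
\]
If $Y\ge8\pi/\gamma$, the choice $t=\gamma Y/16$ is allowed and gives $M(Y)\ge\gamma^2Y/128$. For $\pi/2\le Y\le8\pi/\gamma$, the same bound follows from $M(Y)\ge\gamma$. Since $m(\xi)=\xi\int_0^\infty M(\pi/2+u)e^{-u\xi}du$, we conclude that
\begin{equation}\label{eq:m}
\frac{\gamma^2}{128}\Big(\frac\pi2+\frac1\xi\Big)\le m(\xi)\le\frac\pi2+\frac1\xi\qquad(\xi>0).
\end{equation}

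\paragraph{The multiplier.}
The inequality $ue^{-u\xi}\le\xi^{-1}e^{-u\xi/2}$ for $u\ge0$ gives
\[
|m'(\xi)|\le\frac{m(\xi/2)}{\xi}\le2\Big(\frac\pi2+\frac1\xi\Big)^2 .
\]
Put $\chi(\xi)=\sign(\xi)/m(|\xi|)$ and $\chi(0)=0$. By Equation~\ref{eq:m}, $\chi$ is continuous at zero and Lipschitz on $\R$, with
\[
\|\chi\|_\infty\le\gamma^{-1},\qquad\|\chi'\|_\infty\le C\gamma^{-4}.
\]

\paragraph{The measure.}
Let $F_0(z)=F(z+D)$. It is holomorphic near $S$, and $|F_0(s+iy)|\le e^{\pi^2/4}e^{-s^2}$ on $S$, whatever the number and position of its zeros. Put $G(\xi)=e^{\pi|\xi|/2}\widehat{F_0}(\xi)$. Shifting the contour shows that, for $\pm\xi\ge0$, the function $G$ agrees with the Fourier transform of $F_0(\cdot\mp i\pi/2)$. Since $G$ is continuous at zero, Plancherel's theorem gives $\|G\|_2+\|G'\|_2\le C$.

Define $u\in L^2(\R)$ by $\widehat u=i\chi G/(2\pi)$. It is real, because $\widehat u(-\xi)=\overline{\widehat u(\xi)}$. Moreover $\|u\|_2\le C\gamma^{-1}$ and $\|su(s)\|_2\le C\gamma^{-4}$. Applying Cauchy--Schwarz with the weight $\lambda^2+s^2$ and optimizing over $\lambda$ gives Carlson's inequality,
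\[
\|u\|_1\le\big(2\pi\|u\|_2\,\|su(s)\|_2\big)^{1/2}\le C\gamma^{-5/2}.
\]
By Equation~\ref{eq:fourier}, $\widehat{\Psi'}\,\widehat u=i\xi\widehat{F_0}$, so $\Psi'*u=F_0'$. The measure $d\mu=u(s-D)\,ds$ therefore has the required properties. \qed

\begin{thebibliography}{99}

\bibitem[Achieser(1956)]{Achieser1956}
N.~I. Achieser. \emph{Theory of Approximation}. Ungar, 1956.

\bibitem[Boyd and Chua(1985)]{Boyd1985}
S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Transactions on Circuits and Systems}, 32, 1985.

\bibitem[Boyd et~al.(1984)]{Boyd1984}
S.~Boyd, L.~O. Chua, and C.~A. Desoer. Analytical foundations of Volterra series. \emph{IMA Journal of Mathematical Control and Information}, 1, 1984.

\bibitem[Costin and Dunne(2022)]{Costin2022}
O.~Costin and G.~V. Dunne. Uniformization and constructive analytic continuation of Taylor series. \emph{Communications in Mathematical Physics}, 392, 2022. arXiv:2009.01962.

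\bibitem[Donoghue(1974)]{Donoghue1974}
W.~F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.

\bibitem[Fefferman(1994)]{Fefferman1994}
C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10, 1994.

\bibitem[Gelfand et~al.(1964)]{Gelfand1964}
I.~Gelfand, D.~Raikov, and G.~Shilov. \emph{Commutative Normed Rings}. Chelsea, 1964.

\bibitem[Grohs and Tr\"odler(2026)]{Grohs2026}
P.~Grohs and M.~Tr\"odler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.

\bibitem[H\'elie and Laroche(2011)]{Helie2011}
T.~H\'elie and B.~Laroche. Computation of convergence bounds for Volterra series of linear-analytic single-input systems. \emph{IEEE Transactions on Automatic Control}, 56, 2011.

\bibitem[Li et~al.(2021)]{Li2021}
T.~Li, G.~Zhou, Y.~Qiu, and Q.~Zhao. Toward understanding convolutional neural networks from Volterra convolution perspective. arXiv:2110.09902, 2021.

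\bibitem[Livni et~al.(2014)]{Livni2014}
R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational efficiency of training neural networks. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Micchelli and Rivlin(1977)]{Micchelli1977}
C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

\bibitem[Osipenko(1972)]{Osipenko1972}
K.~Yu. Osipenko. Optimal interpolation of analytic functions. \emph{Mathematical Notes}, 12, 1972.

\bibitem[Trefethen(2020)]{Trefethen2020}
L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics}, 60, 2020. arXiv:1908.11097.

\bibitem[Wang et~al.(2026)]{Wang2026}
H.-Y. Wang, M.~Wang, and L.~Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

\bibitem[Wray and Green(1994)]{Wray1994}
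J.~Wray and G.~G.~R. Green. Calculation of the Volterra kernels of non-linear dynamic systems using an artificial neural network. \emph{Biological Cybernetics}, 71, 1994.

\end{thebibliography}

\end{document}
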